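\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Beyond Cover's formula: VC entropy and data driven transition
for every class of linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the inputs of a perceptron come in groups that must share a label, its
Vapnik-Chervonenkis (VC) entropy first grows with the sample size and then
collapses, at a critical point past the storage capacity.
Here we locate this transition for an arbitrary class of linear classifiers on
Gaussian features, with no assumption of convexity or symmetry.
One geometric function of the class gives both the VC entropy and the critical
point up to absolute constants. The transition is sharp whenever this function is
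large, and its leading constant is determined when the function also varies slowly.
The transition governs generalization. Well below it, data structure does not change
the order of the entropy. Well above it, unlabelled groups determine a teacher, up to
sign, with the accuracy that the VC entropy bound guarantees for labelled data.
That bound is itself tight for connected classes.
For kernel machines all these quantities reduce to a log-determinant.
\end{abstract}

\maketitle

\paragraph{Introduction---}
Most guarantees in statistical learning theory rest on measures of complexity that
ignore the distribution of the data. The VC entropy, the logarithm of the number of
dichotomies that a model realizes on a random sample, does depend on the
distribution, and it bounds the generalization error \cite{VC,BEHW}.
It is known in very few cases, so that one can seldom evaluate the bound or tell
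whether it is tight.

Rotondo, Pastore and Gherardi \cite{RPG} studied the VC entropy of the spherical
perceptron on inputs grouped into equally labelled multiplets. By mean-field
arguments they found that it is non-monotonic, and that the admissible dichotomies
disappear at a satisfiability transition beyond the storage capacity.
They proposed this transition as a new measure of model complexity, and as a route
to generalization bounds that take data structure into account.
The spherical perceptron alone cannot test these proposals, because its size is
described by a single number, the dimension. One needs to know whether the
transition survives when the weights are constrained, by a kernel norm, by sparsity,
by quantization or in any other way. One also needs to know which property of the
model it measures, and what it implies for learning.

Here we answer these questions for all classes of linear classifiers on Gaussian
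features. Cut the class into $N$ pieces of Gaussian width at most $w$, and let
$\Gamma(\delta)$ be the infimum of $\log N+w^2/\delta^2$.
If a group of inputs is split by a given classifier with probability $\eps$, the
transition occurs at about $\Gamma(\eps)/\eps$ groups. Up to a constant fraction of
that point, the VC entropy of $p$ groups is of the order of
$\inf_\delta[\Gamma(\delta)+p\delta]$, capped at $p$.
The main difficulty is to show that an arbitrary, possibly nonconvex, set contains a
point satisfying every one of many hard constraints. We do so by following the
cardinality and the Gaussian width of the surviving set as constraints are added.

\paragraph{Earlier computations---}
Cover \cite{Cover} counted the dichotomies of points in general position for
unconstrained weights. His count was extended to multiplets at the mean-field level
in \cite{RCG}, and to low-dimensional data in \cite{HB}.
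The transition of \cite{RPG} was studied with replicas in \cite{PREG,Pastore}.
Exact free energies have recently been proved for spherical and Ising weights
\cite{OpenAI}. All these results use the special form of the set of weights.
For general sets, Altschuler \cite{Altschuler} proved concentration of the margin in
random feasibility problems, which does not locate a threshold.

The closest work on general sets concerns random hyperplane tessellations \cite{PV}.
Oymak and Recht \cite{OR} showed that about $\delta^{-1}\log N_r+\delta^{-3}w_r^2$
hyperplanes suffice to make all cells of diameter at most $\delta$. Here $N_r$ and
$w_r$ are a covering number and a local width at the scale
$r=c\delta/\sqrt{\log(1/\delta)}$. The form of $\Gamma$ comes from their bound.
Lower bounds involving the local width were proved, for uniform tessellations, by
Dirksen, Mendelson and Stollenwerk \cite{DMS} for convex bodies with shifted
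hyperplanes, and by Dirksen and Strachan \cite{DS} for a specially constructed subset
of the sphere. From them we borrow the idea of relabelling the inputs nearest to a
decision boundary. Their tool for doing so, the Dvoretzky-Milman theorem, needs
convexity. That unlabelled data can replace labels by ruling out incompatible
hypotheses is the principle behind the upper bounds of Balcan and Blum \cite{BB}.
We know of no earlier two-sided estimate of the VC entropy, or of the transition, for
a general class.

\paragraph{VC entropy of a general class on structured data---}
The letters $c,C$ denote positive absolute constants, which may change from line to
line, and $a\asymp b$ means $cb\le a\le Cb$. The vectors $g,g_j,z$ are independent
and standard Gaussian. The Gaussian width of a bounded set is
$w(U)=\E\sup_{t\in U}g\cdot t$.

The hypothesis class is any nonempty set $T\subset S^{n-1}$.
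Features with covariance $\Sigma$ are included by mapping a weight vector $W$ to
$t=\Sigma^{1/2}W/|\Sigma^{1/2}W|$, so margins are in units of the standard deviation
of the field. Data structure is specified by a compact set $S\subset\mathbb R^d$
containing $0$ and a margin $\kappa\ge0$. The sample consists of $p$ independent
copies $X_1,\dots,X_p$ of the \emph{object}
\[
X=\Big\{g_0+\sum_{j=1}^d s_jg_j:\ s\in S\Big\}\subset\mathbb R^n .
\]
A classifier $t$ labels $X$ by $\sigma\in\{\pm1\}$ if $\sigma\,t\cdot x>\kappa$ for
all $x\in X$. If it gives neither label, it \emph{cuts} $X$.
The probability $\eps$ of a cut is the same for all $t$.
We assume throughout that the thickness $\tau=\kappa+w(S)$ is at most $1$.

The objects are the perceptual manifolds of \cite{CLS}.
The choice $S=\{0\}$ is classification with a margin, and it gives unstructured data
when $\kappa=0$. The choice $S=\{0,\pm\sqrt{(1-\rho)/(1+\rho)}\}$, $\kappa=0$ gives
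pairs with correlation $\rho\in[0,1)$, for which $\eps=\pi^{-1}\arccos\rho$.
These are the Gaussian version of the pairs with fixed overlap in \cite{RPG}.

Let $\cC_p$ be the number of admissible dichotomies, that is, of labellings of
$X_1,\dots,X_p$ produced by elements of $T$ that cut no object.
The VC entropy is $\log\cC_p$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(\delta)=\inf_{T=T_1\cup\dots\cup T_N}
\Big[\log N+\max_j\frac{w(T_j)^2}{\delta^2}\Big],
\qquad
m_p=\min\Big\{p,\ \inf_{\delta>0}\big[\Gamma(\delta)+p\delta\big]\Big\}.
\end{equation}
The function $\Gamma$ is nonincreasing, and $\Gamma(\delta/A)\le A^2\Gamma(\delta)$
for $A\ge1$. Also $m_{2p}\le2m_p$. The constants below do not depend on $n$, $T$,
$d$, $S$ or $\kappa$.

\begin{theorem}[Transition]\label{thm:transition}
Let $\eps>0$, let $P$ be the least $p$ with $\cC_p=0$, and put $p_*=\E P$. Then
\begin{equation}\label{eq:pstar}
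p_*\asymp\frac{1+\Gamma(\eps)}{\eps},\qquad
\operatorname{Var}P\le\frac{Cp_*}{\eps}.
\end{equation}
Moreover, for each $\eta\in(0,1)$ there is $A$, depending only on $\eta$, such that
\begin{equation}\label{eq:sharp}
(1-\eta)\,\Gamma(A\eps)-A\ \le\ \eps p_*\ \le\ (1+\eta)\,\Gamma(\eps/A)+A .
\end{equation}
\end{theorem}

The relative width of the critical window is therefore at most
$C(1+\Gamma(\eps))^{-1/2}$. The transition is sharp along any sequence of classes
with $\Gamma(\eps)\to\infty$. For unstructured data we set $p_*=\infty$.

\begin{theorem}[Entropy]\label{thm:entropy}
For every $p$, $\log\E\,\cC_p\le C(1+m_p)$.
If $p\le cp_*$, then $\log\cC_p\ge cm_p$ with probability at least $1-Ce^{-cm_p}$.
\end{theorem}

Thus, when $\Gamma(\eps)$ is large, the entropy follows the same law $m_p$ for all
data structures, climbs to the order of $\Gamma(\eps)$, and then falls to $-\infty$.

The last theorem relates both quantities to learning. The generalization error
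between two classifiers is their angle divided by $\pi$.

\begin{theorem}[Generalization]\label{thm:gen}
Let $u>0$.

(a) For unstructured data, let $e_p$ be the supremum of the generalization error
between two elements of $T$ that realize the same dichotomy. Then
$e_p\le C(m_p+u)/p$ with probability at least $1-Ce^{-u}$.
If $T$ is connected, then $e_p\ge c\min\{m_p/p,\operatorname{diam}T\}$ with
probability at least $1-Ce^{-cm_p}$.

(b) Let $\eps>0$. Fix a teacher $t_*\in S^{n-1}$ and discard the objects that it cuts.
If $p\le cp_*$, the remaining objects have at least $e^{cm_p}$ admissible dichotomies
with probability at least $1-Ce^{-cm_p}$.
If $p\ge Cp_*$, then with probability at least $1-Ce^{-u}-Ce^{-c\eps p}$ every
$t\in T$ that cuts none of the remaining objects satisfies
\[
\min\{|t-t_*|,|t+t_*|\}\le C(m_p+u)/p .
\]
\end{theorem}

The last statement uses no labels. One further labelled point fixes the sign,
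except with a probability of the order of the error.

\paragraph{Gaussian estimates---}
We use three standard facts \cite{Vershynin}.
An $L$-Lipschitz function of $g$ deviates from its mean by more than $u$ with
probability at most $2e^{-u^2/2L^2}$.
An $r$-separated subset of $U$ (mutual distances at least $r$) has at most
$\exp(Cw(U)^2/r^2)$ points (Sudakov).
For a standard Gaussian matrix $G$,
$\E\sup_{v\in V,y\in B}y\cdot Gv\le C[w(V)\sup_B|y|+w(B)\sup_V|v|]$ (Chevet).
The first fact implies that, for subsets of a ball of radius $R$,
\begin{equation}\label{eq:union}
w(U_1\cup\dots\cup U_N)\le\max_jw(U_j)+CR\sqrt{\log N}.
\end{equation}
Let $N(r)$ be the largest size of an $r$-separated subset of $T$.
The balls $B(t_0,r)$ around such a subset cover $T$, so for some $t_0\in T$
\begin{equation}\label{eq:split}
\Gamma(\delta)\le\log N(r)+w(T\cap B(t_0,r))^2/\delta^2 .
\end{equation}
Giving a label is an open condition on $t$. Wherever measurability is at stake, $T$
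may therefore be replaced by a countable dense subset.

Put $y_t(s)=\sum_js_j\,g_j\cdot t$. Then $t$ cuts $X$ exactly when $g_0\cdot t$ lies in
\[
[l_t,r_t]=\big[-\kappa-\max_Sy_t,\ \kappa-\min_Sy_t\big].
\]
These intervals contain $0$ and are independent of $g_0$. Let $Y_t=r_t-l_t$.
If $|g_0\cdot t|>Y_t$, then $t$ labels $X$ by the sign of $g_0\cdot t$.
We have $\E Y_t=2\tau$, and $Y_t$ is Lipschitz with constant
$\operatorname{diam}S\le\sqrt{2\pi}\,w(S)$. Hence
\begin{equation}\label{eq:Y}
\Pr(Y_t>\tau u)\le Ce^{-cu^2}.
\end{equation}

\begin{lemma}\label{lem:cut}
We have $c\tau\le\eps\le0.8\,\tau$. If $\Delta=\min\{|t-t_*|,|t+t_*|\}$, then with
probability at least $c\min\{\tau,\Delta\}$ the object is cut by $t$ and not by $t_*$.
\end{lemma}

\begin{proof}
First, $\eps\le\E Y_t/\sqrt{2\pi}\le0.8\,\tau$.
Since $\pm t_*$ cut the same objects, assume $\Delta=|t-t_*|\le\sqrt2$.
We have $\E|r_t-r_{t_*}|\le2\Delta$. By \eqref{eq:Y} and the Paley-Zygmund and Markov
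inequalities, with probability at least $c$ both $\tau\le Y_t\le C$ and
$|r_t-r_{t_*}|\le C\Delta$ hold. Condition on such $g_1,\dots,g_d$.
A cut by $t$ then has probability at least $c\tau$.
Write $h=g_0\cdot t$ and $g_0\cdot t_*=(1-\Delta^2/2)h+\beta\xi$, where
$\beta\ge\Delta/\sqrt2$ and $\xi$ is an independent standard normal.
If $r_t-\min\{\tau,\Delta\}\le h\le r_t$ and $\xi$ exceeds a large absolute constant,
then $t$ cuts $X$ while $g_0\cdot t_*>r_{t_*}$.
\end{proof}

In particular $\Gamma(\tau)\asymp\Gamma(\eps)$.

\paragraph{Upper bounds via counting---}
Let $\Pi_p\ge\cC_p$ be the number of outcome vectors in $\{+1,-1,\mathrm{cut}\}^p$
produced by $T$.

\begin{lemma}\label{lem:count}
If $T$ is a union of $N$ sets of width at most $w$, and $0<\delta\le1$, then
\[
\E\,\Pi_p\le N\exp\big[C(1+w^2/\delta^2+p\delta)\big].
\]
\end{lemma}

\begin{proof}
By Sudakov's inequality each piece splits into at most $\exp(Cw^2/\delta^2)$ sets $U$,
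each within distance $\delta$ of a unit vector $t_0$. It suffices to treat one of them.
Write $t\in U$ as $at_0+v$, with $v\perp t_0$, $|v|\le\delta$ and
$1-\delta^2/2\le a\le1$. The set $V$ of these $v$ is a projection of $U$, so
$w(V)\le w$.

Let $\Delta_\mu$ be the distance from $g_0\cdot t_0$ to $\{l_{t_0},r_{t_0}\}$ for the
object $X_\mu$. These variables are independent, and $\Pr(\Delta_\mu\le x)\le2x$.
The outcome of $t$ on $X_\mu$ is decided by the signs of
$\min_{X_\mu}t\cdot x-\kappa$ and $\max_{X_\mu}t\cdot x+\kappa$.
Each of these differs from $a$ times its value at $t_0$ by at most
$\max_{X_\mu}|v\cdot x|+\delta^2/2$. So different outcomes for $t$ and $t_0$ force
\begin{equation}\label{eq:flip}
(\Delta_\mu-\delta)_+\le2\max_{x\in X_\mu}|v\cdot x| .
\end{equation}
For $F\subset\{1,\dots,p\}$ let
\[
Q_F=\sup_{v\in V}\Big(\sum_{\mu\in F}\max_{x\in X_\mu}|v\cdot x|^2\Big)^{1/2}.
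\]
This variable is independent of $(\Delta_\mu)$, since $V\perp t_0$.
It equals $\sup_{v\in V,y\in B}y\cdot Gv$, where the rows of $G$ are the vectors $g_j$
of the objects in $F$, and
$B=\{(\beta_\mu(1,s_\mu))_{\mu\in F}:|\beta|\le1,\ s_\mu\in S\}$.
The set $B$ has radius at most $3$ and width at most $C\sqrt{|F|}$.
Thus $\E Q_F\le C(w+\delta\sqrt{|F|})$ and $Q_F$ is $3\delta$-Lipschitz, which gives
$\E e^{cQ_F^2/\delta^2}\le e^{C(1+w^2/\delta^2+|F|)}$.

Condition on $(\Delta_\mu)$. By \eqref{eq:flip} and Markov's inequality, some $t\in U$
differs from $t_0$ exactly on $F$ with probability at most
\[
e^{C(1+w^2/\delta^2)}\prod_{\mu\in F}e^{C-c(\Delta_\mu-\delta)_+^2/\delta^2}.
\]
Each $F$ accounts for at most $2^{|F|}$ outcome vectors. Summing over $F$ and
averaging turns the product into
$(1+2\E e^{C-c(\Delta_1-\delta)_+^2/\delta^2})^p\le(1+C\delta)^p$.
\end{proof}

Together with $\Pi_p\le3^p$, this gives
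\begin{equation}\label{eq:Pi}
\E\,\Pi_p\le e^{C(1+m_p)},
\end{equation}
and proves the first half of Theorem~\ref{thm:entropy}.

We combine the count with the classical double sampling argument \cite{VC,BEHW,KPW}.
Consider a family of events for a single object, each of probability at least $q$,
which leaves $\Pi'_p$ distinct traces on $p$ objects. For every integer $k\ge2$,
\begin{equation}\label{eq:ghost}
\Pr(\text{some event contains none of }X_1,\dots,X_p)
\le2e\,\E\min\big\{1,\ \Pi'_{kp}\,e^{-(1-1/k)qp}\big\}.
\end{equation}
Indeed, such an event contains at least $j=\lfloor q(k-1)p\rfloor$ of $(k-1)p$ further
objects with probability at least $1/2$. Under a random permutation of all $kp$
objects, a given trace of size at least $j$ avoids the first $p$ places with
probability at most $e^{-j/k}$.

Apply \eqref{eq:ghost} to the events ``$t$ cuts $X$'', and use Lemma~\ref{lem:count}
with $\delta=\eps/(Ck^2)$. For every cover of $T$ by $N$ sets of width at most $w$,
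\begin{equation}\label{eq:unsat}
\Pr(P>p)\le CN\exp\big[Ck^4w^2/\eps^2-(1-2/k)\eps p\big].
\end{equation}
Take $k\ge4$ with $(1-2/k)^{-1}\le1+\eta$, and sum the minimum of this bound and $1$
over $p$. This proves the upper bounds on $p_*$ in \eqref{eq:pstar} and
\eqref{eq:sharp}.

\paragraph{Survival of separated classifiers---}
By \eqref{eq:split}, a large $\Gamma$ comes either from many separated classifiers or
from one small cluster of large width. In both cases we add the constraints one at a
time, a strategy used for the spherical and Ising perceptrons in \cite{Talagrand,NS}.
For separated classifiers we first show that one object is unlikely to eliminate many
of them together.

\begin{lemma}\label{lem:ball}
Let $t_1,\dots,t_k$ be $r$-separated unit vectors, with $r\le2$.
If $0<\ell\le cr\sqrt{\log2k}$, then
$\Pr(\max_i|g\cdot t_i|\le\ell)\le C\ell\,k^{-c}$.
\end{lemma}

\begin{proof}
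We first show that any $r$-separated vectors $v_1,\dots,v_k$, $k\ge2$, satisfy
\begin{equation}\label{eq:smallball}
\Pr\big(\max_i|g\cdot v_i|\le cr\sqrt{\log k}\big)\le k^{-c}.
\end{equation}
Work in their span, with unit ball $B$ and norm $\|x\|=\max_i|x\cdot v_i|$.
The duality theorem of Artstein, Milman and Szarek \cite{AMS} states that
$\mathcal N(K,B)\le\mathcal N(B,\alpha K^\circ)^\beta$ for every symmetric convex body
$K$. Here $\mathcal N(K,L)$ is the least number of translates of $L$ covering $K$,
$K^\circ$ is the polar body, and $\alpha,\beta>0$ are absolute constants.
Take for $K$ the convex hull of the points $\pm3v_i/r$, so that $\mathcal N(K,B)\ge k$.
Then $B$ contains at least $k^{1/\beta}$ points $x_j$ at mutual $\|\cdot\|$-distances
greater than $\alpha r/3$.
We conclude by the shifting argument of Kuelbs and Li \cite{KL}.
Let $E=\{\|x\|\le A\alpha r/6\}$. The sets $Ax_j+E$ are disjoint, and by symmetry of
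$E$ each has Gaussian measure at least $e^{-A^2/2}\Pr(g\in E)$.
The choice $A^2=\beta^{-1}\log k$ gives \eqref{eq:smallball}.

To gain the factor $\ell$, assume $k\ge100$, since otherwise
$\Pr(|g\cdot t_1|\le\ell)\le\ell$ suffices.
Consider the points $st_i$ with $s=(1+jr)/2$ and $j=0,\dots,\lfloor1/r\rfloor$.
There are at least $k/r$ of them. They are $r/2$-separated, because
$|st-s't'|^2=(s-s')^2+ss'|t-t'|^2$.
Sort their components along $t_1$ into at most $10/r$ intervals of length $r/4$.
One interval receives at least $k/10$ points, whose projections $v$ onto $t_1^\perp$
are $r/4$-separated. The event in the lemma implies $|g\cdot t_1|\le\ell$, and
$|g\cdot v|\le2\ell$ for all these $v$. The two conditions are independent, and
\eqref{eq:smallball} bounds the probability of the second.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $0<\delta\le1$, let $D$ exceed a large absolute constant, and let $\Lambda$ be a
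$D\delta$-separated set of unit vectors. A random constraint eliminates $t\in\Lambda$
on an event $A_t\subset\{|g\cdot t|\le Y_t\}$. Suppose that $\Pr(A_t)\le q$ and that
the random variables $Y_t\ge0$ satisfy
\begin{equation}\label{eq:joint}
\Pr(|g\cdot t|\le\ell,\ Y_{t'}>\delta u)\le C\ell e^{-cu^2}
\qquad(t,t'\in\Lambda,\ \ell,u>0).
\end{equation}
Let $Z_p$ be the number of elements that survive $p$ independent constraints.
There is an absolute $\lambda>0$ such that, for all $M\ge D$,
\[
\Pr(Z_p\le M)\le\Big[\frac{M}{|\Lambda|}\,e^{p(q+C\delta D^{-1/4})}\Big]^\lambda .
\]
\end{lemma}

\begin{proof}
We may assume $|\Lambda|>M$. Take distinct $t_1,\dots,t_k\in\Lambda$ and $u\ge1$.
If all are eliminated and $\max_iY_{t_i}\in(\delta(u+j),\delta(u+j+1)]$, then
$|g\cdot t_1|\le\delta(u+j+1)$. Summing \eqref{eq:joint} over $i$ and $j\ge0$ gives
\begin{equation}\label{eq:many}
\Pr\Big(\bigcap_iA_{t_i}\Big)\le
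\Pr\big(\max_i|g\cdot t_i|\le\delta u\big)+Ck\delta e^{-cu^2}.
\end{equation}
With $u=C\sqrt{\log2k}$, Lemma~\ref{lem:ball} applies because $D$ is large. It yields
\begin{equation}\label{eq:kpoints}
\Pr\Big(\bigcap_iA_{t_i}\Big)\le C\delta k^{-c}.
\end{equation}
If $t\ne t'$ and $|t+t'|\ge D\delta/2$, the density of $(g\cdot t,g\cdot t')$ is at
most $C/(D\delta)$. Then \eqref{eq:many} with $u=D^{1/4}$ gives
$\Pr(A_t\cap A_{t'})\le C\delta D^{-1/2}$.
For each $t$, at most one $t'\in\Lambda$ has $|t+t'|<D\delta/2$.

Apply one constraint to a subset of size $Z>D$. Let $f$ be the fraction eliminated,
$Z'=(1-f)Z$, and $L=\log(Z/\max\{1,Z'\})$. The bounds above give
\[
\E f\le q,\qquad \E f^2\le C\delta D^{-1/2}.
\]
Let $\log2\le s\le\log Z$. If $L\ge s$, a uniformly random subset of
$\lfloor e^s/2\rfloor$ elements is wholly eliminated with probability at least $1/2$.
By \eqref{eq:kpoints}, $\Pr(L\ge s)\le C\delta e^{-cs}$.
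Also $\Pr(L\ge s)\le\Pr(f\ge1/2)\le C\delta D^{-1/2}$.
The geometric mean of the two bounds is $C\delta D^{-1/4}e^{-cs}$.
On $\{f\le1/2\}$ we have $e^{\lambda L}=(1-f)^{-\lambda}\le1+\lambda f+Cf^2$.
Therefore, for a small absolute $\lambda$,
\[
\E e^{\lambda L}\le\exp\big[\lambda(q+C\delta D^{-1/4})\big].
\]
Iterate this bound for $\max\{1,Z_\mu\}^{-\lambda}$, stopped when $Z_\mu\le M$ for the
first time, and apply Markov's inequality.
\end{proof}

When $\delta\ge\tau$, the events ``$t$ cuts $X$'' satisfy the hypotheses with $g=g_0$
and $q=\eps$, by \eqref{eq:Y} and independence.

\paragraph{Identification of the relevant potential---}
A cluster may owe its width to arbitrarily fine scales, and it carries no natural
volume. The quantity that replaces the synaptic volume is the squared width of the
surviving set. A constraint lowers it by a bounded amount on average, however large
it is.

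\begin{lemma}\label{lem:width}
Let $(v_i)_{i\in I}$ be a finite family in the unit ball, and
$W=\E\max_i(g\cdot v_i)_+$. Let $g^1,\dots,g^p$ be standard Gaussian vectors and
$Y^1,\dots,Y^p$ random vectors in $[0,\infty)^I$, all independent, with
$\Pr(Y^\mu_i>u)\le Ce^{-cu^2}$. For any numbers $b_\mu\le3$,
\[
\Pr\big(\text{no $i$ has }g^\mu\cdot v_i>b_\mu+Y^\mu_i\text{ for all }\mu\big)
\le\exp\Big[-cW^2+C\sum_\mu e^{-cb_\mu^2}\Big].
\]
\end{lemma}

\begin{proof}
Adjoin an index $0$, with $v_0=0$ and $Y_0=0$, which is never eliminated.
For $J\subset I$ put $M_J(z)=\max_{i\in J\cup\{0\}}z\cdot v_i$ and $W_J=\E M_J(z)$.
Then $W_I=W$ and $W_\emptyset=0$.
Fix $J$ with $W_J>0$, and let $J'\subset J$ be the set that survives one constraint
$(g,Y,b)$. With $z$ independent of the constraint, set
\[
L=W_J\,[M_J(z)-M_{J'}(z)]\ge0 .
\]
Let $i$ attain $M_J(z)$, ties being broken by a fixed order. We claim that
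\begin{equation}\label{eq:loss}
\Pr(L>3s^2)\le Ce^{-cs^2}\qquad(s\ge12).
\end{equation}
If $s>W_J$, the event forces $M_J(z)>W_J+2s$, and concentration applies.
If $s\le W_J$, put $\theta=s/W_J\le1$ and rotate the pair $(z,g)$:
\[
z'=\frac{z+\theta g}{\sqrt{1+\theta^2}},\qquad
g'=\frac{g-\theta z}{\sqrt{1+\theta^2}} .
\]
These are independent standard Gaussian vectors. Let $j$ attain $M_J(z')$. Then
\[
\sqrt{1+\theta^2}\;g\cdot v_j=s+\xi,\qquad
\xi=\theta\,[M_J(z')-W_J]+g'\cdot v_j .
\]
The index $j$ is independent of $(g',Y)$, and $i$ is independent of $g$.
So, outside an event of probability $Ce^{-cs^2}$, we have $|\xi|\le s/4$,
$Y_j\le s/4$ and $|g\cdot v_i|\le s$.
In that case $g\cdot v_j>s/2\ge b+Y_j$, so $j$ survives. By the choice of $j$,
\[
M_J(z)-M_{J'}(z)\le z\cdot(v_i-v_j)\le\theta\,g\cdot(v_j-v_i)\le3s^2/W_J .
\]
This proves \eqref{eq:loss}.

Next, $L>0$ requires $g\cdot v_i-Y_i\le b$, which has probability at most $Ce^{-cb^2}$.
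(For $0\le b\le3$ this bound is trivial.) By \eqref{eq:loss} and the Cauchy-Schwarz
inequality, $\E e^{\lambda L}\le1+Ce^{-cb^2}$ for a small absolute $\lambda$.
Since $W_J^2-W_{J'}^2\le2\,\E_zL$, Jensen's inequality gives
\[
\E\,e^{-\lambda W_{J'}^2/2}\le e^{-\lambda W_J^2/2}\big(1+Ce^{-cb^2}\big).
\]
This also holds when $W_J=0$. Iterate over the $p$ constraints, and note that
$e^{-\lambda W_J^2/2}=1$ when $J$ is empty.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $0<\delta\le1$ and $\tau\le\delta\le R$. Let $U$ be a nonempty set of unit vectors
within distance $R$ of a unit vector $t_0$, and let $h_\mu$ be the value of
$g_0\cdot t_0$ for $X_\mu$. Call $\mu$ \emph{free} if $|h_\mu|\le2\delta$ or $R>1$.
With probability at least
\[
1-C\exp\big[-c\,w(U)^2/R^2+CRp\big],
\]
every labelling with $\sigma_\mu=\operatorname{sign}h_\mu$ at all non-free $\mu$ is
produced by an element of $U$.
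\end{lemma}

\begin{proof}
Replace $U$ by a finite subset with at least half its width.
If $R>1$, apply Lemma~\ref{lem:width} to the elements of $U$, with
$g^\mu=\sigma_\mu g_0^\mu$ and $b_\mu=0$, and sum over the $2^p$ labellings.

If $R\le1$, write $t=at_0+v$ with $v\perp t_0$ and $1-R^2/2\le a\le1$.
The vectors $v/R$ lie in the unit ball and have width at least $w(U)/R-1/2$.
Condition on $(h_\mu)$ and fix a labelling as in the statement.
Whether or not $\mu$ is free, $a\sigma_\mu h_\mu\ge|h_\mu|/2-3\delta$.
So $t$ labels $X_\mu$ by $\sigma_\mu$ as soon as
\[
\sigma_\mu g_0^\mu\cdot\frac vR>b_\mu+\frac{Y^\mu_t}R,\qquad
b_\mu=\frac{3\delta-|h_\mu|/2}{R}\le3 .
\]
Lemma~\ref{lem:width} applies in $t_0^\perp$, by \eqref{eq:Y}.
Sum its bound over the choices of the free labels and average over $(h_\mu)$.
Each object contributes a factor
$\E[2^{\mathbf 1\{\mu\text{ free}\}}\exp(Ce^{-cb_\mu^2})]\le1+CR$.
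\end{proof}

\paragraph{Entropy, transition point and critical window---}
The two mechanisms combine as follows.

\begin{lemma}\label{lem:main}
There is an absolute $K$ with the following property.
Let $0<\delta\le1$, $\delta\ge\tau$ and $\Gamma(\delta)\ge Kp\delta$, and let $t_*$ be
a unit vector. With probability at least $1-Ce^{-cp\delta}$, there are at least
$e^{cp\delta}$ elements of $T$ that cut no object and give pairwise different
labellings to the objects not cut by $t_*$.
\end{lemma}

\begin{proof}
Choose a large absolute $D$, and then $K$ large in terms of $D$.
We may assume that $p\delta$ is large, since otherwise the claim is void.
By \eqref{eq:split} with $r=R=D\delta$, one of two cases holds.

\emph{Case A: $\log N(R)\ge Kp\delta/2$.}
Take an $R$-separated $\Lambda\subset T$ of size $\lceil e^{Dp\delta/10}\rceil$.
By Lemma~\ref{lem:sep}, more than $e^{Dp\delta/20}$ of its elements cut no object,
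except with probability $e^{-p\delta}$.
For two elements of $\Lambda$, the probability that they give opposite signs to $g_0$
and that $t_*$ does not cut $X$ is at least $D\delta/\pi-\eps\ge D\delta/4$.
So every pair is distinguished by such an object, except with probability
$|\Lambda|^2e^{-Dp\delta/4}\le4e^{-Dp\delta/20}$.

\emph{Case B: some $U=T\cap B(t_0,R)$, $t_0\in T$, has $w(U)^2\ge Kp\delta^3/2$.}
Lemma~\ref{lem:cluster} fails with probability at most
$C\exp[(CD-cK/D^2)p\delta]\le Ce^{-p\delta}$.
An object is free and not cut by $t_*$ with probability at least
$0.95\,\delta-\eps\ge0.15\,\delta$.
By the Chernoff bound there are at least $p\delta/10$ such objects, except with
probability $e^{-cp\delta}$. All their labellings are produced.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:entropy}]
We may assume that $m_p$ is large. If $\eps>0$, we have $m_p\le\Gamma(\eps)+\eps p$
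and $\eps p_*\le C(1+\Gamma(\eps))$. The hypothesis $p\le cp_*$, with $c$ small, then
forces $\Gamma(\eps)\ge1$ and $\Gamma(\tau)\ge Kp\tau$. Take
\[
\delta=\max\Big\{\tau,\ \frac{m_p}{(K+1)p}\Big\}\le1 .
\]
If the second term is the larger, $\Gamma(\delta)\ge m_p-p\delta=Kp\delta$.
So Lemma~\ref{lem:main} applies in either case, with $p\delta\ge m_p/(K+1)$.
\end{proof}

\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:transition}]
Lemma~\ref{lem:main} with $\delta=\tau$ and $p=\lfloor\Gamma(\tau)/(K\tau)\rfloor$ gives
\begin{equation}\label{eq:sat}
\Pr\big(P\le c\,\Gamma(\eps)/\eps\big)\le Ce^{-c\Gamma(\eps)}.
\end{equation}
A single classifier already gives $p_*\ge1/\eps$. Hence $\eps p_*\asymp1+\Gamma(\eps)$.

For the leading constant, apply Lemma~\ref{lem:sep} with $\delta=\tau$, $q=\eps$,
$M=D$ and $|\Lambda|=N(D\tau)$. Choose $D=D(\eta)$ so large that
$C\tau D^{-1/4}\le\eta\eps/2$. Then
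$\Pr(P\le p)\le[De^{(1+\eta/2)\eps p}/N(D\tau)]^\lambda$, and integration gives
\[
\log N(D\tau)\le(1+\eta/2)\,\eps p_*+\log D+1/\lambda .
\]
By \eqref{eq:union}, a subset of $T$ of radius $D\tau$ has squared width at most
$CD^2\eps^2\Gamma(\eps)\le CD^2\eps^3p_*$.
So \eqref{eq:split} gives $\Gamma(A\eps)\le\log N(D\tau)+CD^2A^{-2}\eps p_*$.
For large $A$ this is the lower bound in \eqref{eq:sharp}.

For the variance we follow the idea of Aldous \cite{Aldous} that a cover time
concentrates when the last uncovered set is quickly covered.
It applies here because the bounds just proved hold for every subset of $T$, and so
for the random sets of survivors.
For $U\subset T$, let $\Phi(U)$ be the mean number of objects needed to eliminate all
of $U$. For nonempty $U$, let $q(U)\le\eps$ be the probability that one object does so.
Then
\begin{equation}\label{eq:onekill}
q(U)\le C\eps\,e^{-c\eps\Phi(U)} .
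\end{equation}
This is clear if $\eps\Phi(U)\le C$. Otherwise, note that $\lceil1/\eps\rceil$ objects
eliminate $U$ with probability at least $1-e^{-q(U)/\eps}\ge q(U)/(2\eps)$, and apply
\eqref{eq:sat} to $U$.

Let $U_\mu$ be the survivors of $U$ after $\mu\ge0$ objects, and let $U^X$ be the
survivors after one more, independent, object $X$.
Let $Z$ count the times $\mu$ with $U_\mu\ne\emptyset$ and $U_\mu^X=\emptyset$.
Then $\Phi(U)-\Phi(U^X)=\E[Z\mid X]$. Expanding $Z^2$ and conditioning on the earlier
of the two times, we obtain from \eqref{eq:onekill}
\[
\E[\Phi(U)-\Phi(U^X)]^2\le\E Z^2
\le2\,\E\sum_{\mu:\,U_\mu\ne\emptyset}q(U_\mu)\Phi(U_\mu)
\le C\,\E\sum_{\mu:\,U_\mu\ne\emptyset}e^{-c\eps\Phi(U_\mu)} .
\]
By the strong Markov property, the mean number of times with $U_\mu\ne\emptyset$ and
$\Phi(U_\mu)\le k/\eps$ is at most $k/\eps$.
Summing over $k=1,2,\dots$ bounds the last expression by $C/\eps$.
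Finally, the martingale $\E[P\mid X_1,\dots,X_\mu]=\min\{\mu,P\}+\Phi(T_\mu)$ has
increments of conditional variance at most $C/\eps$ before time $P$, and is constant
afterwards. Thus $\operatorname{Var}P\le Cp_*/\eps$.
\end{proof}

\paragraph{Generalization with and without labels---}
The same lemmas give both parts of Theorem~\ref{thm:gen}.

\begin{proof}[Proof of part (a)]
Apply \eqref{eq:ghost}, with $k=2$, to the events that two classifiers with
generalization error at least $q$ have different outcomes.
They leave at most $\Pi_{2p}^2$ traces. Since $\min\{1,x^2\}\le x$, \eqref{eq:Pi} gives
$\Pr(e_p>q)\le Ce^{Cm_p-qp/4}$. This is the upper bound.

For the lower bound, assume again that $m_p$ is large. Take $\delta=m_p/((K+1)p)$ and
$\delta'=\min\{\delta,\frac12\operatorname{diam}T\}$.
As $T$ is connected, each $t\in T$ has a partner $\hat t\in T$ with
$|t-\hat t|=\delta'$. Since $\Gamma(\delta)\ge Kp\delta$, we are in one of the two
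cases of Lemma~\ref{lem:main}, with $D$ and $K$ enlarged if necessary.

In Case A, set $Y_t=|g\cdot(t-\hat t)|$ and $A_t=\{|g\cdot t|\le Y_t\}$.
\v{S}id\'ak's inequality \cite{Sidak} states that
$\Pr(|\xi|\le a,|\xi'|\le b)\ge\Pr(|\xi|\le a)\Pr(|\xi'|\le b)$ for centered jointly
Gaussian $\xi,\xi'$. It gives \eqref{eq:joint}, and then \eqref{eq:kpoints} gives
$\Pr(A_t)\le C\delta$. By Lemma~\ref{lem:sep} some $t$ survives, and this $t$ realizes
the same dichotomy as $\hat t$.

In Case B, every element of $U$ is at distance at least $\delta'/2$ from $t_0$ or from
$\hat t_0$. By \eqref{eq:union}, one of the two corresponding parts of $U$ has width at
least $w(U)-CR\ge w(U)/2$. Apply Lemma~\ref{lem:cluster} to that part, with radius $2R$
and with the corresponding point as center. Some element of the part realizes the same
dichotomy as the center.

In both cases $e_p\ge\delta'/(2\pi)$, except with probability $Ce^{-cp\delta}$.
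\end{proof}

\begin{proof}[Proof of part (b)]
The first claim is contained in the proof of Theorem~\ref{thm:entropy}, because
Lemma~\ref{lem:main} counts labellings of the objects not cut by $t_*$.

For the second, apply \eqref{eq:ghost} to the events ``$t$ cuts $X$ and $t_*$ does
not'', for all $t\in T$ at distance more than $\Delta$ from $\pm t_*$.
By Lemma~\ref{lem:cut} and \eqref{eq:Pi}, one of these $t$ cuts no remaining object
with probability at most
\[
C\exp\big[Cm_p-cp\min\{\eps,\Delta\}\big].
\]
For any fixed small $\beta>0$, the hypothesis $p\ge Cp_*$ with $C$ large gives
$m_p\le\Gamma(\eps)/\beta^2+\beta\eps p\le2\beta\eps p$.
Taking $\Delta=C(m_p+u)/p$ makes the bound at most $Ce^{-u}+Ce^{-c\eps p}$.
\end{proof}

\paragraph{Perceptrons and kernel machines---}
For $T=S^{n-1}$ with $n\ge2$, volume estimates and Sudakov's inequality give
$\Gamma(\delta)=(n-1)[\log(1/\delta)+O(1)]$ for $\delta\le1$. By \eqref{eq:sharp},
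\[
p_*=(1+o(1))\,\frac{n-1}{\eps}\log\frac1\eps\qquad(\eps\to0),
\]
uniformly in the dimension and in the shape of the objects.
For pairs, this is the leading order of the combinatorial prediction of \cite{RPG}.
Their annealed synaptic volume misses the logarithm.

Now let the features have covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$,
and keep the weights of norm at most $B$ whose field has unit variance.
This is the class $T=\{t\in S^{n-1}:\sum_it_i^2/\lambda_i\le B^2\}$.
Assume $B^2\lambda_2\ge4$, so that $T$ is connected, and put
$b_i^2=\min\{1,B^2\lambda_i\}$. Then
\begin{equation}\label{eq:logdet}
\Gamma(\delta)\asymp\sum_i\log\big(1+b_i^2/\delta^2\big).
\end{equation}
To see this, let $E$ be the ellipsoid with semi-axes $b_i$.
We have $T\subset\sqrt2E$, and the projection of $T$ along the first axis contains that
of $E/2$. Definition \eqref{eq:Gamma} makes sense for any bounded set, and is monotone
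under inclusion and projection. As $b_1=b_2$, it suffices to prove \eqref{eq:logdet}
for ellipsoids.
For the upper bound, cover the coordinates with $b_i>\delta$ by
$\prod_{b_i>\delta}(3b_i/\delta)$ balls of radius $\delta$. The resulting pieces of $E$
have squared width at most $C\sum_i\min\{b_i,\delta\}^2$.
For the lower bound, volumes and Sudakov's inequality give
$\sum_{b_i>\delta}\log(b_i/\delta)\le C\Gamma(\delta)$. Applying \eqref{eq:union} to the
ellipsoid with semi-axes $\min\{b_i,\delta\}$ gives
$\sum_i\min\{b_i/\delta,1\}^2\le C\Gamma(\delta)$.

For instance, let $\lambda_i=i^{-a}$ with $a>1$, fix $B$, and let $n\to\infty$.
Up to constants depending on $a$ and $B$,
\[
p_*\asymp\eps^{-1-2/a},\qquad m_p\asymp p^{2/(a+2)},\qquad e_p\asymp p^{-a/(a+2)} .
\]
The transition point stays finite although the number of parameters diverges.

\paragraph{Discussion---}
The results support both proposals of \cite{RPG}, for every class of linear classifiers
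on Gaussian features.

(i) The transition is a measure of complexity distinct from the storage capacity.
The trivial cover gives $m_p\le C(p\,w(T))^{2/3}$, so almost no dichotomy is realized
once $p\gg1+w(T)^2$. On the other hand, \eqref{eq:union} and \eqref{eq:pstar} give
$p_*\ge c(1+w(T)^2)/\eps$. As $\eps$ varies, $\eps p_*$ traces the function
$1+\Gamma(\eps)$, so objects of thickness $\eps$ probe the class at resolution $\eps$.

(ii) Entropy and transition control generalization. For a connected class, the error
of the worst consistent student, over all teachers, is of the order of the VC entropy
per example, provided that the entropy is large and this ratio is below the diameter.
Beyond a constant multiple of $p_*$, data structure alone gives the same accuracy,
up to the sign of the classifier.

The theorems assume Gaussian features and objects of thickness at most $1$.
They fix the leading constant of $p_*$ only when $\Gamma$ is large and slowly varying,
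and they give no efficient algorithm for finding an admissible dichotomy.
Networks with trained hidden layers are not covered: the rotation in
Lemma~\ref{lem:width} uses the linearity of the field in the weights, and a substitute
for it remains to be found.

\end{document}
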